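# Real-Time Singularity Bypass for Compact Semialgebraic Actuators: An Exact Criterion with Application to Gimbaled Thrusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gimbaled thruster can bypass its free-fall singularity by keeping its output in a ball around the command. This paper determines which actuators admit such a bypass in real time. It covers every actuator whose configuration set, output map, and connected command set are semialgebraic, with both sets compact and the map continuous. When the steering law may choose the initial configuration and no rate limit is imposed, the infimal ball radius $r^\star$ is characterized by a finite pruning test. No finite preview of the command lowers it. Every radius $r>r^\star$ is achieved by a controller that stores finitely many maneuvers and never differentiates the command. For commands of bounded speed its actuator rate is $O(1/(r-r^\star))$, and this order cannot be improved in general. The same test characterizes exact singularity-free steering. For one gimbal, the optimal radius under a slew limit is found in closed form. For arrays of freely rotating gimbals with no thrust floor, a rank condition decides whether exact bounded-rate steering is possible throughout the interior of the envelope.

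**Index Terms.** Control allocation, kinematic singularities, nonlinear control systems, redundant mechanisms, thrust vectoring.

## I. Introduction

The problem studied here arises when a multirotor is commanded through free fall. The desired thrust crosses zero, its direction jumps, and no attitude history can follow it. Willebeek-LeMair and Woolsey [1], [2] showed that exact tracking of all smooth references is therefore impossible. They then recovered practical tracking with a switching controller that holds the thrust in a ball of radius $r$ around the command. Any $r$ greater than the minimum thrust is allowed.

Robot wrists, redundant arms, azimuth thrusters, and control moment gyroscopes (CMGs) also have singularities. Their commands come from a feedback loop or an operator and are not known in advance. The result of [1] thus raises three questions. For which actuators can the output be held near every command? How small can the ball be? How fast must the actuator move?

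Table I summarizes earlier approaches. Regularized inverses [3], [4] act locally near a singularity. Continuous inverse functions [5]–[7] give exact tracking, but they face topological obstructions [5] and need not exist when a switching law does. The connected components of the set of configurations with a given output have been studied for manipulators [8], [9], [11] and for CMGs [10].

**Table I. Approaches to actuator singularities.**

| Papers | Technique | Scope | Outcome |
|---|---|---|---|
| [3], [4] | Regularized inverse | Smooth maps | Local treatment |
| [5]–[7] | Continuous inverse | Arms, thrusters | Laws without switching |
| [8]–[11] | Self-motion topology | Arms, CMGs | Structure, particular mechanisms |
| [1], [2] | Ball objective | One gimbal or pivot | Sufficient design |
| This work | Ball objective | Compact semialgebraic actuators | Necessary and sufficient condition |

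Apart from [1], the closest work is Kurokawa's analysis of CMG arrays, surveyed in [10]. It recognizes that a steering law may have to commit to a component before learning which one the command will require. I am not aware of an earlier necessary and sufficient condition covering general actuators and all causal laws. A different role of redundancy, in smooth propeller reversals, is studied in [12].

This paper makes four contributions. First, it characterizes the infimal radius for compact semialgebraic actuators and gives a controller with an order-optimal rate bound (Theorem 1). Second, it characterizes exact singularity-free steering (Theorem 2). Both conditions are decidable for algebraic data. Third, it transfers the disturbance rejection of a baseline controller to the actual vehicle (Theorem 3). Fourth, it gives closed-form answers for one gimbal and for arrays of gimbals (Theorems 4 and 5).

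Several tools are borrowed. The finite model is a cell decomposition, as in motion planning [13], of a Reeb space [14]. Pruning is the usual fixed-point iteration for safety games [15], and a related elimination of cells appears in visibility-based pursuit [16]. The controller's clock uses the barrier idea of funnel control [17]. Theorem 4 uses the strategies of the "lady in the lake" game [18] with a different payoff.

Section II states the problem and Section III solves it. Section IV treats gimbaled thrusters. Section V gives an example that separates real-time steering from offline planning, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\bar{\mathbb B}(a,\rho)$ is a closed ball. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. For $X\subseteq W\times Q$ and $A\subseteq W$, write $X|_A=X\cap(A\times Q)$, and call $X|_a=X|_{\{a\}}$ the fiber over $a$. "Component" means connected component.

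## II. Problem Formulation

Consider the tracking error system
$$\dot e=f(t,e)+\mathrm g(t,e)\,h(q)+\mathrm w(t),\qquad q(t)\in Q. \tag{1}$$
Here $f$ and $\mathrm g$ are smooth, $\|\mathrm g\|\le\bar{\mathrm g}$, and $\mathrm w$ is an unmeasured disturbance. The actuator has configuration $q$ and output $h(q)\in\mathbb R^m$. It can execute any $C^2$ motion in $Q$. Commands take values in a set $W\subset\mathbb R^m$.

**Assumption 1.** The sets $Q\subset\mathbb R^n$ and $W$ are nonempty, compact, and semialgebraic, and $W$ is connected. The map $h:Q\to\mathbb R^m$ is continuous and semialgebraic.

When angles are represented by their sines and cosines, Assumption 1 covers thruster arrays with bounded thrust, CMG arrays, and linkages. Joint limits, thrust floors, and semialgebraic obstacles can be built into $Q$. Nothing is assumed about the type of the singularities.

**Assumption 2.** There is a smooth baseline law $\kappa(t,e)$ with values in $W$ such that the surrogate system, obtained by replacing $h(q)$ with $\kappa(t,e)$ in (1), satisfies
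$$\|e(t)\|\le\beta(\|e(0)\|,t)+\gamma(\|\mathrm w\|_\infty) \tag{2}$$
whenever $\|\mathrm w\|_\infty\le\bar{\mathrm w}$. Here $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$, and $\bar{\mathrm w}\in(0,\infty]$.

Assumption 2 is used only in Section III-B.

**Definition 1.** A *command* is a locally Lipschitz map $a^\star:\mathbb R_{\ge0}\to W$. A *steering law* assigns to each command a continuous motion $q:\mathbb R_{\ge0}\to Q$. It has *preview* $T\in[0,\infty)$ if, for all $t$, commands that agree on $[0,t+T]$ produce motions that agree on $[0,t]$. It is *causal* if $T=0$. It *achieves radius* $r$ if
$$\|h(q(t))-a^\star(t)\|\le r \tag{3}$$
for every command and every $t\ge0$. The infimum of the radii achieved by causal laws is denoted $r^\star$.

The objective is to determine $r^\star$ and to achieve every larger radius.

**Remark 1.** A steering law chooses $q(0)$, may use unlimited memory, and may depend discontinuously on the command. The impossibility results below therefore cover hybrid and optimization-based laws.

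**Remark 2.** Condition (3) is the pointwise ball objective of [1]. A lower bound on its radius need not bound $e$ from below, because a vehicle can average out fast actuation errors.

## III. Controller Design

An actuator can move within a component of a fiber while the command stands still, but it cannot pass to another component. The design reduces the components to a finite list and removes those from which some command forces a violation. Assumption 1 holds throughout this section. The semialgebraic facts (F1)–(F4) are stated in Appendix A.

### A. Inner-loop Design

#### 1) Reducing the Actuator to Finitely Many Sheets

For $r\ge0$, define the compact semialgebraic set
$$E_r=\{(a,q)\in W\times Q:\ \|h(q)-a\|\le r\}.$$
By (F1) and (F2), $W$ has a semialgebraic triangulation such that $E_r$ is a product over each open simplex. Fix any such triangulation and call its open simplices *cells*. Each cell counts as a face of itself.

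A *sheet* over a cell $\sigma$ is a component of $E_r|_\sigma$. There are finitely many sheets. Each is a product of its cell with a compact connected set, so its fibers are components of the fibers of $E_r$.

**Lemma 1.** Let $S$ be a sheet over $\sigma$ and let $\tau$ be a face of $\sigma$. The part of the closure $\bar S$ over $\tau$ is nonempty and lies in a single sheet, denoted $\partial_\tau S$.

*Proof.* Fix $a\in\tau$. Choose a decreasing basis of neighborhoods $N_k$ of $a$ such that each $N_k\cap\sigma$ is connected. The sets $S|_{N_k\cap\sigma}$ are connected by the product structure. Their closures are nested, nonempty, compact, and connected. Their intersection $\bar S|_a$ is therefore nonempty and connected, so it lies in one sheet over $\tau$.

The points $a\in\tau$ for which $\bar S|_a$ meets a given sheet form a closed subset of $\tau$, because $Q$ is compact. These finitely many closed sets partition the connected set $\tau$. Hence only one is nonempty. ∎

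**Definition 2.** A nonempty family $\mathcal V$ of sheets is *viable* if the following hold whenever $\tau$ is a face of $\sigma$.

- **(V1)** If $S\in\mathcal V$ lies over $\sigma$, then $\partial_\tau S\in\mathcal V$.
- **(V2)** If $S'\in\mathcal V$ lies over $\tau$, then $S'=\partial_\tau S$ for some $S\in\mathcal V$ over $\sigma$.

The *pruning test* starts with all sheets. One at a time, it deletes a sheet $S$ that violates (V1) or a sheet $S'$ that violates (V2). By induction, no member of a viable family is ever deleted. A viable family thus exists exactly when some sheet survives, in which case $E_r$ is said to *pass* the test.

#### 2) Defeating Every Law When the Test Fails

**Lemma 2.** If $E_r$ fails the test, then there is $\varepsilon>0$ such that no law with finite preview achieves radius $r+\varepsilon$. This remains true if commands are restricted to any positive speed limit.

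*Proof.* Let $a_\sigma$ be the barycenter of $\sigma$. For each proper face $\tau$ of $\sigma$, let $I_{\tau\sigma}$ be the segment from $a_\tau$ to $a_\sigma$ in simplex coordinates. It is a compact semialgebraic arc, so it has finite length. By Lemma 1, $E_r|_{I_{\tau\sigma}}$ is the disjoint union of the compact pieces
$$P(S')=S'|_{a_\tau}\ \cup\bigcup_{\partial_\tau S=S'}S|_{I_{\tau\sigma}},$$
where $S'$ ranges over the sheets over $\tau$ and $S$ over those over $\sigma$.

Choose $\eta>0$ so that distinct pieces over each arc are more than $2\eta$ apart, as are distinct sheet fibers over each barycenter. The compact sets $E_{r+\varepsilon}$ decrease to $E_r$ as $\varepsilon\downarrow0$. Hence, for some $\varepsilon>0$, every point of $E_{r+\varepsilon}$ over an arc or barycenter is within $\eta$ of the part of $E_r$ over the same arc or barycenter.

Suppose a law with preview $T$ achieves radius $r+\varepsilon$. When the command is at a barycenter, the pair $(a^\star,q)$ is within $\eta$ of the fiber of exactly one sheet, called its label. By continuity, the label is constant while the command rests. While the command traverses $I_{\tau\sigma}$ in either direction, the pair stays near one piece. The labels $S'$ at $a_\tau$ and $S$ at $a_\sigma$ therefore satisfy $\partial_\tau S=S'$.

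Start the command at a barycenter. Initially, and after each arrival, hold it constant for time $T$. The label at arrival is then independent of the next move, so that move may depend on the label. Every sheet was deleted, and there are two cases.

- If the label was deleted by (V1), move to the barycenter of the offending face.
- If it was deleted by (V2), move to the barycenter of the offending larger cell.

In both cases the new label was deleted strictly earlier. This cannot continue for more moves than there are sheets, which is a contradiction. Each arc may be traversed as slowly as desired. ∎

#### 3) Building a Library of Maneuvers

Now suppose that $E_{r_0}$ passes the test. Let $V$ be the union of a viable family $\mathcal V$. It is semialgebraic, and it is compact by (V1).

**Lemma 3.** Let $A\subseteq W$ be connected and semialgebraic. Every component of $V|_A$ projects onto $A$.

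*Proof.* Let $(a,q)\in V|_A$ and $a'\in A$. Join $a$ to $a'$ by a semialgebraic path $c$ in $A$. Subdivide its domain at finitely many times $t_j$ so that $c$ maps each $(t_j,t_{j+1})$ into one cell $\sigma$. The two endpoints lie in faces $\tau$ and $\tau'$ of $\sigma$.

Suppose the component of $(a,q)$ contains $S'|_{c(t_j)}$ for some $S'\in\mathcal V$. This holds initially because sheet fibers are connected. By (V2), choose $S\in\mathcal V$ over $\sigma$ with $\partial_\tau S=S'$. The part of $S$ over $c((t_j,t_{j+1}))$ is connected. By compactness and Lemma 1, its closure meets both $S'|_{c(t_j)}$ and $(\partial_{\tau'}S)|_{c(t_{j+1})}$. The latter fiber is connected and lies in $V$ by (V1), so it belongs to the same component. Induction reaches $a'$. ∎

The next lemma, proved in Appendix B, makes the cost of a maneuver independent of the required accuracy.

**Lemma 4.** There is a constant $K$, depending only on $V$, with the following property. For any closed ball $B$, any two points in one component of $V|_{W\cap B}$ are joined within that set by a $C^2$ path on $[0,1]$. The path is constant near its endpoints, and its first two derivatives are bounded by $K$.

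Fix $r>r_0$ and put $\delta=(r-r_0)/5$. Cover $W$ by finitely many connected semialgebraic sets of diameter at most $\delta$, and choose a *node* in each. Let $[a]$ be the node of the first set that contains $a$. Over each node, choose one point in each component of the fiber of $V$, and call these finitely many points *states*. By Lemma 3 with $A=W$, every node carries a state.

Consider a state $(b,q)$ and a node $b'$ such that $b$ and $b'$ lie in one component of $W\cap\bar{\mathbb B}(b',3\delta)$. Lemmas 3 and 4 give a path in $V|_{W\cap\bar{\mathbb B}(b',3\delta)}$ from $(b,q)$ to a state over $b'$. Store its $Q$-coordinate $\Gamma$ as a *maneuver*. Since $V\subseteq E_{r_0}$,
$$\|h(\Gamma(s))-b'\|\le r_0+3\delta,\qquad \|\Gamma'\|,\ \|\Gamma''\|\le K. \tag{4}$$

#### 4) Timing the Maneuvers

The controller starts at $t_0=0$ in a state over $[a^\star(0)]$. At time $t_k$, it selects the maneuver $\Gamma$ from its current state to the node $[a^\star(t_k)]$. It then sets
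$$q(t)=\Gamma(s(t)),\qquad \ddot s=\frac{\delta}{d(t)^3},\qquad d(t)=\delta-\|a^\star(t)-a^\star(t_k)\|, \tag{5}$$
with $s(t_k)=\dot s(t_k)=0$. The next cycle begins at the time $t_{k+1}$ when $s$ reaches $1$. Because $\Gamma$ is constant near its endpoints, the clock needs no braking and $q$ is $C^2$ across resets. The acceleration $\ddot q=\Gamma''\dot s^2+\Gamma'\ddot s$ involves no derivative of the command.

**Lemma 5.** The controller (5) is well defined for all time and achieves radius $r$. If $\|\dot a^\star\|\le v$ with $v\ge1$, then
$$\|\dot q\|\le\sqrt2\,KM,\qquad \|\ddot q\|\le3KM^2,\qquad M=64v^3/\delta.$$

*Proof.* Assume the speed bound. Suppose $d(t)=\mu\delta$ with $0<\mu\le1/2$ at some time in a cycle. The cycle has then lasted at least $\mu\delta/v$, and $d\le2\mu\delta$ during the last $\mu\delta/v$ units of time. Integrating (5) twice gives
$$1\ge s(t)\ge\frac12\cdot\frac{1}{8\mu^3\delta^2}\cdot\frac{\mu^2\delta^2}{v^2}=\frac1{16\mu v^2}.$$
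Hence $d\ge\delta/(16v^2)$ throughout the cycle, and $\delta^{-2}\le\ddot s\le M^2$. It follows that $\dot s^2\le2M^2$ and that the cycle lasts between $\sqrt2/M$ and $\sqrt2\,\delta$. The derivative bounds follow from (4). For a general command, the same argument applies on bounded time intervals, so cycles do not accumulate.

The selected maneuver is always in the library. This is clear for $k=0$. For $k\ge1$, the command stayed within $\delta$ of $a^\star(t_{k-1})$ during the previous cycle. Its trace, together with the covering sets of its two endpoints, is a connected subset of $W\cap\bar{\mathbb B}([a^\star(t_k)],3\delta)$ containing both nodes.

Finally, $\|a^\star(t)-[a^\star(t_k)]\|\le2\delta$ during cycle $k$. By (4), the error is at most $r_0+5\delta=r$. ∎

The main result follows.

**Theorem 1.** Let Assumption 1 hold.

1. For every $r\ge0$, the set $E_r$ passes the pruning test if and only if $r\ge r^\star$. In particular, every positive radius is achievable causally if and only if $E_0$ passes.
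2. No law with finite preview achieves a radius below $r^\star$, even for commands restricted to an arbitrarily small positive speed limit.
3. Every $r>r^\star$ is achieved by the controller (5) with $r_0=r^\star$. For commands of speed at most $v$,
$$\|\dot q\|\le\frac{C}{r-r^\star},\qquad\|\ddot q\|\le\frac{C}{(r-r^\star)^2},$$
where $C$ depends only on $Q$, $h$, $W$, and $v$.

*Proof.* If $E_r$ fails, then $r<r^\star$ by Lemma 2. If it passes, then every larger radius is achieved by Lemma 5, so $r^\star\le r$. This proves 1), and Lemma 2 then gives 2). By 1), $E_{r^\star}$ itself passes. One set $V\subseteq E_{r^\star}$, and hence one constant $K$, therefore serves every $r>r^\star$. Lemma 5 gives 3). ∎

**Corollary 1.** If $h^{-1}(a)$ is nonempty and connected for every $a\in W$, then $r^\star=0$.

*Proof.* The set $E_0$ has exactly one sheet over each cell, so the family of all sheets is viable. ∎

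#### 5) Removing the Error

Let $Q^\circ$ be a semialgebraic, relatively open subset of $Q$ that is a smooth submanifold of $\mathbb R^n$. Suppose that $h$ is smooth on $Q^\circ$ with a surjective differential. A law is *singularity-free* if it achieves radius zero and keeps $q$ in one compact subset of $Q^\circ$ for all commands. Define
$$Q_\varepsilon=\{q\in Q:\ \operatorname{dist}(q,Q\setminus Q^\circ)\ge\varepsilon\},\qquad E^\varepsilon=E_0\cap(W\times Q_\varepsilon).$$

**Theorem 2.** Under Assumption 1, a causal singularity-free law exists if and only if $E^\varepsilon$ passes the pruning test for some $\varepsilon>0$. In that case the law can be chosen so that $\|\dot q\|$ is bounded in terms of $\|\dot a^\star\|_\infty$. For $C^2$ commands, its motion is $C^2$ and $\|\ddot q\|$ is bounded in terms of $\|\dot a^\star\|_\infty$ and $\|\ddot a^\star\|_\infty$.

*Proof.* A compact subset of $Q^\circ$ lies in some $Q_\varepsilon$. Necessity therefore follows from Theorem 1 applied to $Q_\varepsilon$.

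For sufficiency, let $\Psi(q,a)$ be the value at time one of the solution of
$$p'=Dh(p)^\dagger\,(a-h(q)),\qquad p(0)=q,$$
where $\dagger$ denotes the pseudoinverse on the tangent space of $Q^\circ$. By compactness there is $r>0$ such that $\Psi$ is defined and smooth near the set where $q\in Q_\varepsilon$ and $\|a-h(q)\|\le r$. It maps this set to a compact subset of $Q^\circ$, and $h(\Psi(q,a))=a$. Let $\tilde q$ be the motion produced by (5) in $Q_\varepsilon$ with radius $r$. Then $q=\Psi(\tilde q,a^\star)$ has the stated properties by the chain rule. ∎

**Corollary 2.** If $Q^\circ\cap h^{-1}(a)$ is nonempty and connected for every $a\in W$, then a causal singularity-free law exists.

*Proof.* Since $h$ is open on $Q^\circ$ and $W$ is compact, $W\subseteq h(Q_{\varepsilon_0})$ for some $\varepsilon_0>0$. Consider the compact set of pairs $q,q'\in Q_{\varepsilon_0}$ with $h(q)=h(q')\in W$. Each pair is joined by a path in its fiber in $Q^\circ$. The map $\Psi$ carries this path to nearby fibers, and submersion charts connect its ends to nearby pairs. By compactness, there is $\varepsilon\le\varepsilon_0$ such that every pair is joined within its fiber in $Q_\varepsilon$.

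Trivialize $E^\varepsilon$ compatibly with $E^{\varepsilon_0}$. Over each cell, exactly one sheet of $E^\varepsilon$ meets $E^{\varepsilon_0}$, and it does so in every fiber. These sheets satisfy (V1) because $E^{\varepsilon_0}$ is compact. They satisfy (V2) because there is exactly one per cell. ∎

**Corollary 3.** Suppose the defining polynomials have real algebraic coefficients. Then $r^\star$ is algebraic, and it is decidable whether $r^\star\le r$ for a given algebraic $r\ge0$. The existence of a causal singularity-free law is also decidable.

The proof is in Appendix B. No claim of computational efficiency is made.

### B. Long-term Behavior of the Composite System

Close the loop by setting $a^\star(t)=\kappa(t,e(t))$, with the actuator initialized as the steering law prescribes.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $r>r^\star$, and suppose $\bar{\mathrm g}r+\|\mathrm w\|_\infty\le\bar{\mathrm w}$. Under (5), solutions of (1) exist for all time and satisfy
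$$\|e(t)\|\le\beta(\|e(0)\|,t)+\gamma(\bar{\mathrm g}r+\|\mathrm w\|_\infty). \tag{6}$$
If $\mathrm w\equiv0$ and the condition of Theorem 2 holds, then the law of that theorem reproduces every surrogate closed-loop trajectory exactly, with a $C^2$ actuator motion.

*Proof.* On the maximal interval of existence, the command is locally Lipschitz, so (3) holds. System (1) is then the surrogate with disturbance $\mathrm w+\mathrm g\,(h(q)-a^\star)$, and (2) gives (6). If the interval were bounded, then $e$, $\dot e$, and $\dot a^\star$ would be bounded on it. By the proof of Lemma 5, $d$ and the cycle lengths would be bounded away from zero. The solution could then be extended, which is a contradiction.

For the second claim, let $e$ solve the undisturbed surrogate. The command $\kappa(t,e(t))$ is smooth and the law reproduces it exactly. Hence $e$ also solves (1). ∎

Estimate (6) is an input-to-state practical stability bound of the kind proposed as future work in [1]. It is obtained here for outer-loop disturbances within the baseline's margin.

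## IV. Application to Gimbaled Thrusters

### A. One Gimbal

The actuator of [1] has output $u\lambda$, with $\lambda\in\mathbb S^2$ and $u\ge U_1\ge0$. For this actuator, the tradeoff between radius and rate can be found exactly.

**Theorem 4.** Allow all commands in $\mathbb R^3$ of speed at most $v>0$. Require $\|\dot\lambda\|\le\Omega$, leave the throttle rate unrestricted, and put $\ell=v/\Omega$. The infimum of the radii achieved by causal laws is
$$r_\Omega=\begin{cases}\pi\ell,& U_1\le\ell,\\[2pt] \ell\bigl(\pi-\arccos(\ell/U_1)\bigr)+\sqrt{U_1^2-\ell^2},& U_1\ge\ell.\end{cases} \tag{7}$$
The lower bound needs only commands with $\|a^\star\|\le4\ell$.

The proof is in Appendix B. With no thrust floor, the threshold slew rate for radius $r$ is thus $\pi v/r$.

**Remark 3.** The inequality $x\arcsin x+\sqrt{1-x^2}\ge1$ on $[0,1]$ gives $r_\Omega\ge U_1+\pi\ell/2$. Add a ceiling $u\le U_2$ with $U_2>U_1$, and take $W=\bar{\mathbb B}(0,U_2)$. Assumption 1 then holds. The throttle used in the proof respects the ceiling, so $r^\star=U_1$. For $r$ close to $r^\star$, every causal law that achieves radius $r$ needs
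$$\Omega\ge\frac{\pi v}{2(r-r^\star)}.$$
The order of the rate bound in Theorem 1 therefore cannot be improved.

### B. Several Gimbals

Consider $N$ freely rotating thrusters with
$$h=\sum_{i=1}^NB_iy_i,\qquad y_i=u_i\lambda_i,\qquad u_i\in[0,\bar U_i],\qquad \lambda_i\in\mathbb S^{d_i-1},$$
where $d_i\in\{2,3\}$, $\bar U_i>0$, and each matrix $B_i$ is injective. Identify $\mathbb R^m$ with the range of $B=[B_1\ \cdots\ B_N]$. The envelope $Z=h(Q)$ is convex and contains the origin in its interior. Let
$$k_i=\dim\{y_i:\ y\in\ker B\}.$$
This counts the directions in which thruster $i$ can push while the others cancel its effect.

**Theorem 5.** For this array, $r^\star=0$ on $W=Z$. Moreover, the following hold.

1. If every $k_i\ge2$, then for every $\theta\in(0,1)$ there is a causal law on $\theta Z$ with zero error and the bounds of Theorem 2. It keeps each $u_i$ in a compact subset of $(0,\bar U_i)$.
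2. If some $k_i\le1$, then there are $\theta\in(0,1)$ and $c>0$ with the following property. For all small $r>0$, every law on $\theta Z$ that achieves radius $r$ needs a gimbal rate of at least $c/r$ on some command of speed at most one. This holds even if the entire command is known in advance.

*Proof.* The map $(u,\lambda)\mapsto y$ is a continuous surjection from $Q$ onto a product of balls, and its fibers are connected. Since $Q$ is compact, preimages of connected sets are connected. The admissible $y$ with $By=a$ form a convex set, so Corollary 1 gives $r^\star=0$.

For 1), let $Q^\circ=\{0<u_i<\bar U_i\text{ for all }i\}$. There $y$ is a coordinate system and $h=By$ is a submersion. The fiber over $a\in\operatorname{int}Z$ is a nonempty open convex subset of $\{By=a\}$ with the sets $\{y_i=0\}$ removed. Each removed set is empty or affine of codimension $k_i\ge2$. The fiber is therefore nonempty and connected, and Corollary 2 applies.

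For 2), choose orthonormal $\xi,\xi'\in\mathbb R^{d_i}$ such that $y_i\in\mathbb R\xi$ for all $y\in\ker B$. The part $y_i^\perp$ of $y_i$ orthogonal to $\xi$ then equals $L(By)$ for a linear map $L$. Choose $\nu$ with $B_i^{\mathsf T}\nu=\xi$ and put $b_j=B_j^{\mathsf T}\nu$. Define $y_j^\circ=(1-\eta)\bar U_jb_j/\|b_j\|$, with $y^\circ_j=0$ if $b_j=0$. Every admissible $y$ satisfies
$$\xi^{\mathsf T}y_i\ge\nu^{\mathsf T}By-\sum_{j\ne i}\bar U_j\|b_j\|.$$
Fix $\eta>0$ small enough that the right side is positive at $y^\circ$. Then $\xi^{\mathsf T}\lambda_i>0$ whenever the output is near $By^\circ$. By symmetry, $\xi^{\mathsf T}\lambda_i<0$ whenever it is near $-By^\circ$.

Put $A=2\|L\|$ and consider
$$a^\star(t)=-\cos(t)\,By^\circ+Ar\sin(t/r)\,B_i\xi',\qquad t\in[0,\pi].$$
For small $r$, this command lies in $(1-\eta/2)Z$, and its speed is bounded independently of $r$. At the times $t_j=(j+\tfrac12)\pi r$, condition (3) gives
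$$\|y_i^\perp-(-1)^jAr\xi'\|\le Ar/2.$$
At these times $\xi'^{\mathsf T}\lambda_i$ alternates in sign, and $\|\lambda_i^\perp\|\le3|\xi'^{\mathsf T}\lambda_i|$.

Suppose $\|\dot\lambda_i\|\le1/(20r)$. Consecutive samples of $\lambda_i$ then differ by at most $\pi/20$. The alternation forces $|\xi'^{\mathsf T}\lambda_i|\le\pi/20$, and so $|\xi^{\mathsf T}\lambda_i|>0.8$, at every sample. The sign of $\xi^{\mathsf T}\lambda_i$ is therefore the same at all samples. But for small $r$ it is negative at the first sample and positive at the last, which is a contradiction. Rescaling time by a constant gives the claim for unit speed. ∎

**Remark 4.** One gimbal has $k_1=0$, which is the obstruction found in [1]. If only force is commanded and all $B_i=I$, two gimbals satisfy 1).

For force and moment on a planar or spatial rigid body, $B_iy=(y,\ p_i\times y)$, with distinct mounting points $p_i$. Two gimbals give $k_i=1$. Any three give $k_i\ge2$. If they are not collinear, use opposing forces along the sides of their triangle. If they are collinear, use forces $c_jy$, where the nonzero scalars $c_j$ satisfy $\sum c_j=0$ and $\sum c_jp_j=0$. Thus three gimbals are necessary and sufficient for exact bounded-rate steering on every $\theta Z$.

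## V. Example

This example shows that the ability to plan every command offline does not imply $r^\star=0$. Let $W$ be the triangle $\{a\in\mathbb R^3_{\ge0}:a_1+a_2+a_3=1\}$, with vertices $\mathrm e_i$. The configuration is $(a,z)\in W\times W$, the output is $a$, and
$$Q=\bigcup_i\{a_i\le\tfrac34,\ z=\mathrm e_i\}\ \cup\ \bigcup_k\{a_k\ge\tfrac23,\ z_k=0\}.$$
The selector $z$ has three modes. Mode $i$ cannot reach corner $i$, and near corner $k$ the other two modes can be exchanged.

Every known command can be followed exactly. List its successive visits to distinct regions $\{a_k\ge3/4\}$ as $k_1,k_2,\dots$. Only finitely many occur in bounded time. Start in a mode other than $k_1$. At visit $j$, the command spends a positive time in $\{a_{k_j}\ge2/3\}$. Use that time to move to the mode that differs from both $k_j$ and $k_{j+1}$.

In contrast, the fiber over the centroid consists of the three modes. Over the segment from the centroid to $\mathrm e_i$, the component containing mode $i$ ends at $a_i=3/4$. By Lemma 3, no viable family exists. Hence $r^\star>0$, and no finite preview removes the error.

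## VI. Conclusions

For compact semialgebraic actuators, a finite test determines how closely every command can be followed in real time. When the test fails, a command with finitely many moves defeats any law with finite preview. When it passes, a finite library of maneuvers achieves every larger radius, at a rate of optimal order for the class. The same test characterizes exact singularity avoidance.

Two questions remain open. The optimal radius under a fixed rate limit was found here only for one gimbal. An efficient implementation of the test, which would be needed to certify workspaces of particular CMG arrays and manipulators, has not been developed.

## Appendix A: Semialgebraic Tools

Facts (F1)–(F3) are in [19, Chs. 2, 5, 9] and hold over every real closed field. Semialgebraic subsets of $\mathbb R^k$ also have finitely many components, each semialgebraic and connected by semialgebraic paths [19, Ch. 2].

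- **(F1) Triangulation.** A closed bounded semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex. Finitely many given semialgebraic subsets can be made unions of open simplices.
- **(F2) Hardt triviality.** The target of a continuous semialgebraic map has a finite semialgebraic partition over each part of which the map is semialgebraically equivalent to a product projection. The equivalence can respect finitely many given semialgebraic subsets of the source.
- **(F3) Tarski–Seidenberg.** Quantifiers can be effectively eliminated from first-order formulas in polynomial inequalities, uniformly over all real closed fields.
- **(F4) Yomdin–Gromov [20].** A semialgebraic subset of $[0,1]^k$ of dimension at most one is a union of images of $C^3$ maps on $(0,1)$ whose first three derivatives are bounded by one. The number of maps is bounded in terms of $k$ and the number and degrees of the defining polynomials.

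## Appendix B: Deferred Proofs

### A. Proof of Lemma 4

The compact sets $V|_{W\cap B}$ form a semialgebraic family, parameterized by the center and radius of $B$. By (F2) and (F1), each is homeomorphic to one of finitely many simplicial complexes, through homeomorphisms that themselves form a semialgebraic family. Two points in one component of such a complex are joined by a polygonal path with a bounded number of segments. By (F3), its image is a compact connected curve whose defining polynomials are bounded in number and degree, independently of $B$ and the endpoints.

After a fixed rescaling, (F4) covers this curve by a bounded number of parameterized pieces. The bound on third derivatives lets each extend to a $C^2$ map on $[0,1]$ with image in the curve. Since the curve is connected, the two points are linked by a chain of intersecting pieces without repetition. Traverse the required part of each piece using a fixed smooth step function that is constant near both ends, and concatenate. The resulting path has uniformly bounded first and second derivatives. ∎

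### B. Proof of Corollary 3

Call a *description* a list of formulas that define a triangulation of $W$, trivializations of $E_r$ over its cells, and triangulations of the model fibers. The validity of a description is a first-order statement, and so is each relation $\partial_\tau S=S'$. For algebraic $r$, a description with algebraic coefficients exists by (F1) and (F2). It can be found by enumeration and (F3). The finite pruning test then decides whether $r^\star\le r$.

Next apply (F1) and (F2) over the real closure of $\mathbb Q(r^\star)$. This gives a description of $E_{r^\star}$ by formulas whose only parameter is $r^\star$. By (F3), the values of $r$ for which these formulas describe $E_r$, with the same incidences, form a semialgebraic set defined over $\mathbb Q$. If $r^\star$ were transcendental, this set would contain a neighborhood of $r^\star$. Some $E_r$ with $r<r^\star$ would then pass, contradicting Theorem 1.

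Finally, by Theorem 1, if $E^\varepsilon$ passes then so does $E^{\varepsilon'}$ for $0<\varepsilon'<\varepsilon$. Applying (F1) and (F2) with $\varepsilon$ a positive infinitesimal gives one description that is valid, with constant incidences, for all sufficiently small real $\varepsilon>0$. This property is first-order, so such a description can be found by enumeration. Pruning it decides the condition of Theorem 2. ∎

### C. Proof of Theorem 4

Scale time and thrust so that $v=\Omega=\ell=1$. Let $\rho=\|a^\star\|$, and let $\psi\in[0,\pi]$ be the angle between $a^\star$ and $-\lambda$. The best throttle is $u=\max\{U_1,\lambda^{\mathsf T}a^\star\}$. The resulting error $D(\rho,\psi)$ is the distance from $(-\rho\cos\psi,\rho\sin\psi)$ to the ray $\{(u,0):u\ge U_1\}$. It is nonincreasing and $\rho$-Lipschitz in $\psi$.

Define $\Phi(\rho)=0$ for $\rho\le1$. For $\rho\ge1$, define
$$\Phi(\rho)=s-\arctan s,\qquad s=\sqrt{\rho^2-1},$$
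so that $\Phi'(\rho)=\sqrt{1-\rho^{-2}}$. The first two steps show that the infimal radius equals
$$R=\max_{\rho\ge0}D\bigl(\rho,\min\{\pi,\Phi(\rho)\}\bigr).$$

*Upper bound.* Start with $\lambda$ aligned to the command, and sample at times $t_k=k\Delta$. On $[t_k,t_{k+1}]$, turn $\lambda$ at unit rate along a shortest arc toward $a^\star(t_k)$, stopping on arrival. Hold $\lambda$ fixed if that sample is zero. Let $\rho_k=\|a^\star(t_k)\|$, and let $\psi_k$ be the angle between $a^\star(t_k)$ and $-\lambda(t_{k+1})$, taken to be $\pi$ if $\rho_k=0$. The claim is that
$$\psi_k\ge\min\{\pi,\Phi(\rho_k)-\Delta\}. \tag{8}$$

This holds for $k=0$. If $\rho<1$ somewhere in $[t_{k-1},t_k]$, then $\Phi(\rho_k)\le\Delta$ and (8) is trivial. Otherwise, let $v_r$ and $v_\perp$ be the radial and transverse speeds of the command. By the Cauchy–Schwarz inequality, $v_\perp/\rho+\Phi'(\rho)|v_r|\le1$. The command direction therefore turns through an angle $\alpha$ with
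$$\Delta-\alpha\ge|\Phi(\rho_k)-\Phi(\rho_{k-1})|.$$
Since $\psi_k\ge\min\{\pi,\psi_{k-1}-\alpha+\Delta\}$, inequality (8) follows by induction.

On $[t_{k+1},t_{k+2}]$, the angle from $\lambda$ to $a^\star(t_{k+1})$ does not increase. The error there is thus at most $D(\rho_k,\psi_k)+2\Delta$. The right side of (8) is below $\pi$ only for bounded $\rho_k$, so this error is at most $R+O(\Delta)$. On the first interval, the error is at most $U_1+\Delta\le R+\Delta$.

*Lower bound.* Fix a causal law. Hold $a^\star=0$ on $[0,\Delta]$. Then set $a^\star(t)=-\rho(t)\lambda(t-\Delta)$, with $\rho$ increasing from $0$ to $1-\Delta$ at rate $\Delta$. The delay makes this command well defined, and its speed is at most one. Next move radially to $\rho=1$ in time $\Delta$. At this point $\psi\le2\Delta$.

Restart time at $s=0$ and take $\rho=\sqrt{1+s^2}$. The speed limit leaves an angular speed of $1/(1+s^2)$. In each period of length $\Delta$, use it to turn the command toward the last sample of $-\lambda$, stopping on arrival. Let $\alpha_k$ be the increment of $\arctan s$ over period $k$. The values of $\psi$ at the sample times satisfy
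$$\psi_{k+1}\le\max\{\psi_k-\alpha_k,0\}+\Delta.$$
The increment of $\Phi$ is $\Delta-\alpha_k$, so $\psi_k\le\Phi(\rho_k)+2\Delta$ by induction. The maximum defining $R$ is attained at some $s\le\pi$, as shown next. At the nearest sample the error is at least $R-O(\Delta)$, and the command has remained in $\rho<4$. Letting $\Delta\to0$ in both bounds shows that the infimal radius is $R$.

*Evaluation.* For $\rho\le1$, the function being maximized is $\rho+U_1$, which increases. Once $\Phi\ge\pi$, it is $\max\{U_1-\rho,0\}$, which does not increase. In between, the point $(-\rho\cos\Phi,\rho\sin\Phi)$ traces the involute
$$P(s)=(-\cos s-s\sin s,\ \sin s-s\cos s),\qquad 0\le s\le s_1,$$
where $s_1\in(\pi,3\pi/2)$ solves $\tan s_1=s_1$. Here $P_2\ge0$. With $u=\max\{U_1,P_1\}$,
$$\frac{\mathrm d}{\mathrm ds}\frac{D^2}{2}=s\,(1+u\cos s).$$
This is positive on $(0,\pi/2]$. On $[\pi/2,s_1]$,
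$$1+u\cos s=\min\{1+U_1\cos s,\ P_2\sin s\}.$$

If $U_1\le1$, the maximum is therefore at $s=\pi$, where $P=(1,\pi)$ and $D=\pi$. If $U_1\ge1$, it is at $s=\pi-\arccos(1/U_1)$, where $u=U_1$ and
$$P-(U_1,0)=-\Bigl(s+\sqrt{U_1^2-1}\Bigr)(\sin s,\cos s).$$
Restoring the scale gives (7). ∎
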